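# INTERSECTIONS OF TWO REGULAR PATTERN LANGUAGES OVER TWO OR MORE LETTERS ARE NOT POLYNOMIAL TIME INFERABLE UNLESS P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language class is *polynomial time inferable* if a consistent and conservative machine with polynomial update time identifies it from positive examples. Uemura proved this property for regular patterns with erasing and nonerasing variables over three or more letters, and observed that intersections of their languages remain inferable. We determine how far the time bound extends. If P ≠ NP, the intersections of $k$ such languages over a finite alphabet $\Sigma$ are polynomial time inferable, with $k$-tuples of patterns as hypotheses, exactly when $k=1$ or $\sharp\Sigma=1$. If $k$ is unbounded, two binary examples force an exponentially long list of patterns, with no complexity assumption. We also show that testing whether $m$ strings form a characteristic set is coNP-complete for $\sharp\Sigma\ge2$, and can be done in $2^m$ times polynomial time. The base 2 is optimal under the Set Cover Conjecture when the alphabet is part of the input.

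*Mathematics Subject Classification.* 68Q32, 68Q17.

*Key words and phrases.* Inductive inference, Regular pattern language, Intersection, Characteristic set, Lower bound.

## 1 Introduction.

A *regular pattern* is a string of constants and pairwise distinct variables. It generates strings by replacing each *erasing* variable with an arbitrary string and each *nonerasing* variable with a nonempty one. Following Angluin[1], Shinohara[12, 13] gave efficient learning algorithms, in the model of Gold[6], for regular patterns with only one kind of variable. Uemura[15] allowed both kinds in one pattern, and proved that the resulting class $\mathcal{RPL}$ is polynomial time inferable from positive examples if there are at least three constants. His algorithm solves the MINL problem: it finds one minimal language containing a given sample.

Uemura also pointed out that unions and intersections of a bounded number of these languages are inferable, by the closure properties of finite elasticity ([10]). That argument gives no time bound. For unions of $k$ nonerasing regular patterns, Arimura, Shinohara and Otsuki[3] obtained polynomial time inference over alphabets that are large enough in terms of $k$. We know of no earlier result on the efficiency of learning intersections.

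In this paper we show that, unless P = NP, intersections of just two regular pattern languages are not polynomial time inferable over any alphabet with at least two letters. The learner may even use arbitrary finite intersections as hypotheses, in any encoding. The same holds for nonerasing patterns, and for erasing patterns over at least three letters. On the other hand, we prove that Uemura's theorem for a single pattern remains true over two letters. This settles the question for every alphabet size and every fixed number of patterns. For an unbounded number of patterns we give an unconditional lower bound: the least intersection containing two particular binary strings, of lengths $6n+3$ and $6n+5$, needs at least $\binom{2n}{n}$ patterns.

The obstacle for two patterns is that deciding whether a sample has a *second* minimal language is NP-hard. Equivalently, it is hard to recognize a *characteristic set*, a sample that forces every pattern language containing it to contain a given language. We show that this test is coNP-complete over two or more letters. We then solve it for $m$ strings in $2^m$ times polynomial time, and give matching conditional lower bounds.

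The closest earlier hardness results are the following. Miyano, Shinohara and Shinohara[9] proved that finding a regular pattern consistent with positive *and negative* examples is NP-hard. Stephan, Yoshinaka and Zeugmann[14] obtained lower bounds for conservative learners of general patterns, whose membership problem is already NP-complete. Like them, we force a learner to answer a hard question, but in our classes membership and inclusion are both easy for fixed $k$. Buzzega, Conte, Kobayashi, Kurita and Punzi[4] studied maximal common subsequences, from which Uemura's procedure starts. They proved that deciding whether there is another one is NP-complete, over an unbounded alphabet and with linearly many already given. We share with them the encoding of each clause by a perturbed periodic string. Our reduction has only one solution given, uses two letters, and must control all regular patterns.

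## 2 Regular patterns and their intersections.

We fix the notation, and then describe a pattern by the things that must occur in its instances. The cardinality of a set $S$ is written $\sharp S$, and the empty string is written $\varepsilon$.

### 2.1 Pattern languages.

Let $\Sigma$ be a finite alphabet of constants, and let $Y$ and $Z$ be the sets of erasing and nonerasing variables. Unless stated otherwise, $\Sigma$ is fixed and $\sharp\Sigma\ge2$. All patterns are regular, so each occurrence of $y$ or $z$ in a pattern denotes a new variable of $Y$ or $Z$, respectively.

We write $p\preceq q$ if $p$ results from substituting patterns for the variables of $q$, where the image of each nonerasing variable contains a symbol of $\Sigma\cup Z$. Put $L(q)=\{w\in\Sigma^*\mid w\preceq q\}$. The pattern $q$ *covers* $S$ if $S\subseteq L(q)$. Deleting the erasing variables of $q$ gives a pattern denoted by $q^-$.

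The set of all regular patterns is $\mathcal{RP}$. Those with only nonerasing variables form $\mathcal{RP}_{\rm ne}$, and those with only erasing variables form $\mathcal{RP}_{\rm e}$. For a set $\mathcal C$ of patterns, put
$$\mathcal I_k(\mathcal C)=\{L(q_1)\cap\dots\cap L(q_k)\mid q_1,\dots,q_k\in\mathcal C\},\qquad \mathcal I_*(\mathcal C)=\bigcup_{k\ge1}\mathcal I_k(\mathcal C).$$
Thus $\mathcal{RPL}=\mathcal I_1(\mathcal{RP})$.

We use two standard facts (cf. [12, 15]). First, every pattern has the same language as a *canonical* one, in which each maximal string of variables is a single $y$ or lies in $Z^+$. A canonical pattern generating a given string of length $l$ has length at most $2l+1$, and there are $2^{O(l)}$ such patterns. Hence all the classes above have *finite thickness*: each string belongs to only finitely many of their languages.

Second, a deterministic automaton for $L(q)$ can be built in polynomial time. It checks the leading block of constants. It then alternately skips one letter for each nonerasing variable and searches for the first occurrence of the next block. The matching automaton of the trailing block runs to the end of the input. Consequently, for fixed $k$, inclusion between intersections of $k$ pattern languages is decidable in polynomial time.

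### 2.2 Pieces and reduced patterns.

Take two new symbols $\vdash$ and $\dashv$, and put $\bar r={\vdash}\,r\,{\dashv}$ for a pattern or constant string $r$. A *piece* is either the symbol $z$ or a nonempty string over $\Sigma\cup\{\vdash,\dashv\}$. A string piece *occurs* wherever it is a substring. The piece $z$ has length one and occurs at every symbol of $\Sigma\cup Z$. A sequence of pieces *fits* a string if its members have disjoint occurrences there, in the given order.

Let $U(q)$ list, from left to right, the maximal variable-free substrings of $\bar q$ and one $z$ for each nonerasing variable. For example, $U(0zz11y)=({\vdash}0,\,z,\,z,\,11,\,\dashv)$.

**Lemma 2.1.** $r\preceq q$ if and only if $U(q)$ fits $\bar r$.

*Proof.* A substitution taking $q$ to $r$ supplies the required occurrences. Conversely, fix a fit. The end markers place the first and last pieces at the ends of $\bar r$. Two consecutive string pieces are separated in $\bar q$ by a nonempty string of variables, say with $g$ nonerasing ones. The corresponding part of $r$ has at least $g$ symbols of $\Sigma\cup Z$, so it can be distributed among these variables. The choices are independent because $q$ is regular. □

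Any sequence that fits some $\bar w$ describes a pattern. Add $\vdash$ and $\dashv$ as pieces if these symbols are missing, which does not change the strings $\bar r$ that the sequence fits. The result is $U(q)$, where $\bar q$ is obtained by joining the pieces with erasing variables.

Call a piece *weak* if $\sharp\Sigma=2$ and the piece is $a^ib$ or $ab^i$, where $\Sigma=\{a,b\}$ and $i\ge1$. Over two letters,
$$\Sigma^*a^ib\,\Sigma^*=\Sigma^*a^i\,\Sigma^*b\,\Sigma^*,\qquad \Sigma^*ab^i\,\Sigma^*=\Sigma^*a\,\Sigma^*b^i\,\Sigma^*.$$
Thus a weak piece can be split into two pieces that are not weak, without changing the language. A sequence is *reduced* if it has no weak piece, and $q$ is reduced if $U(q)$ is. Every language in $\mathcal{RPL}$ has a reduced pattern.

For $\sharp\Sigma\ge3$, the next lemma is part of Theorem 3.3 of [15]. The case $i=1$ of the identities above is the usual counterexample over two letters, and normal forms of this kind have been used for erasing patterns (see Nessel and Lange[11]).

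**Lemma 2.2.** If $q$ is reduced, then $L(p)\subseteq L(q)$ if and only if $p\preceq q$.

*Proof.* The "if" part is clear. Suppose that $U(q)=(u_1,\dots,u_t)$ does not fit $\bar p=P_0xP_1$, where $x$ is a variable. We find $s\in\Sigma^*$, nonempty if $x\in Z$, such that $U(q)$ does not fit $P_0sP_1$. Eliminating all variables in this way gives a string of $L(p)\setminus L(q)$.

Let $i\ge0$ be greatest such that $(u_1,\dots,u_i)$ fits $P_0$, and let $j\le t+1$ be least such that $(u_j,\dots,u_t)$ fits $P_1$. Then $j\ge i+2$. In any fit in $P_0sP_1$, the piece $u_{i+1}$ ends to the right of $P_0$, and $u_{j-1}$ begins to the left of $P_1$.

If $j\ge i+3$, any single letter serves as $s$, since these two pieces cannot overlap. If $j=i+2$ and $u_{i+1}=z$, then $x$ must be erasing, and $s=\varepsilon$ serves.

In the remaining case $j=i+2$ and $u=u_{i+1}$ is a string, say of length $l$. It suffices to find a nonempty $s$ that no occurrence of $u$ in $P_0sP_1$ meets. If some letter $c$ differs from both the first and the last symbol of $u$, take $s=c^l$.

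Otherwise $\Sigma=\{a,b\}$, and $u$ begins with $a$ and ends with $b$. If $s$ begins with $a^l$ and ends with $b^l$, then every occurrence of $u$ meeting $s$ lies inside $s$. When $u\notin a^+b^+$, take $s=a^lb^l$. When $u\in a^+b^+$, it contains $aabb$ because it is not weak, and we take $s=a^lbab^l$. □

## 3 Testing characteristic sets.

Let $p\in\mathcal C$. A nonempty finite set $S\subseteq L(p)$ is a *characteristic set* of $L(p)$ within $\mathcal C$ if $L(p)\subseteq L(q)$ for every $q\in\mathcal C$ covering $S$. A *minimal language* for $S$ in a language class is a member that is minimal under inclusion among those containing $S$.

### 3.1 A lower bound.

We treat three cases together:

$(*)$ $\quad\mathcal C$ is $\mathcal{RP}$ or $\mathcal{RP}_{\rm ne}$ and $\sharp\Sigma\ge2$, or $\mathcal C$ is $\mathcal{RP}_{\rm e}$ and $\sharp\Sigma\ge3$.

Let $\{0,1,\dots,d\}\subseteq\Sigma$ with $d\ge1$. A *clause system* consists of sets $D_{ij}\subseteq\{0,\dots,d\}$ for $1\le i\le n$ and $1\le j\le m$. A *solution* is a tuple $\sigma\in\{0,\dots,d\}^n$ such that for every $j$ there is an $i$ with $\sigma_i\in D_{ij}$. For $d=1$ this is the satisfiability problem for $m$ clauses in $n$ unknowns.

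When $\mathcal C=\mathcal{RP}_{\rm e}$, we require that $d\ge2$ and that no $D_{ij}$ contains 0. Satisfiability is then expressed with the truth values 1 and 2, and a solvable system has a solution avoiding 0. In all cases, by adding two unknowns and two clauses, we assume that the first clause says just $\sigma_1=1$ and the second says just $\sigma_2=1$.

For $D\subseteq\{0,\dots,d\}$, define the *cell*
$$c(D)=\underbrace{0e_1\,0e_2\cdots0e_d\;e_0}_{\text{head}}\;\;01\,02\cdots0d .$$
Here, for $a\ge1$, $e_a=a$ if $a\in D$ and $e_a=0$ otherwise. Also $e_0=0$ if $0\in D$ and $e_0=\varepsilon$ otherwise. Put $c=c(\emptyset)$, so that $|c|=4d$. For $d=1$ we have $c=0001$, $c(\{1\})=0101$ and $c(\{0\})=00001$. Now let
$$v=c^{2n}0,\qquad v_0=(12\cdots d)^{|v|},\qquad v_j=c(D_{1j})\,c\;c(D_{2j})\,c\cdots c(D_{nj})\,c\;0\quad(1\le j\le m),$$
and let $S=\{v_0,v_1,\dots,v_m\}$. Let $p\in\mathcal C$ be obtained from $v$ by replacing every 0 with $z$, or with $y$ when $\mathcal C=\mathcal{RP}_{\rm e}$.

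Call a pattern *scattered* if it begins and ends with a variable, its constants lie in $\{1,\dots,d\}$, and no two constants are adjacent. Every scattered pattern of length at most $|v|$ generates $v_0$. Indeed, allot at least one period of $v_0$ to each symbol, and let the neighbors of a constant absorb the unused part of its allotment.

In particular $v_0\in L(p)$. Each other $v_j$ arises from $v$ by replacing zeros with nonempty strings. Hence $S\cup\{v\}\subseteq L(p)$.

**Lemma 3.1.** Every $q\in\mathcal C$ covering $S$ is scattered. If moreover $v\in L(q)$, then $L(p)\subseteq L(q)$.

*Proof.* The constants of $q$ occur in $v_0$, so they lie in $\{1,\dots,d\}$. The string $v_1$ begins and ends with 0 and has no two adjacent nonzero letters. Thus $q$ is scattered.

If $q$ generates $v$, each 0 of $v$ lies in the image of a variable. Replacing these zeros with the corresponding variables of $p$ shows $p\preceq q$. This substitution is allowed also when $p$ is erasing, since then $q$ is erasing too. □

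Membership in the language of a scattered pattern $q$ is decided by the following *scan*. A pointer starts at the first symbol of $q^-$. When an input letter is read, the pointer advances if it points at that letter or at a variable, and stays otherwise. The input is accepted if the pointer passes the end of $q^-$.

**Lemma 3.2.** The following three statements are equivalent:

(i) The clause system has a solution.

(ii) Some $q\in\mathcal C$ covers $S$ and does not generate $v$.

(iii) $S$ is not a characteristic set of $L(p)$ within $\mathcal C$.

*Proof.* Statements (ii) and (iii) are equivalent by Lemma 3.1 and $v\in L(p)$.

Assume (i), and let $\sigma$ be a solution. Put
$$r_0=z^{4d}d,\qquad r_a=zazazd\quad(1\le a<d),\qquad r_d=zdzd,$$
and
$$q=r_{\sigma_1}r_{\sigma_2}\cdots r_{\sigma_n}\,zdz .$$
When $\mathcal C=\mathcal{RP}_{\rm e}$, choose $\sigma$ avoiding 0 and write $y$ for $z$. The patterns $r_a$ in use have three properties, all immediate from the definition of a cell:

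(a) $r_a$ generates the concatenation of any two cells.

(b) $r_a$ generates the single cell $c(D)$ if $a\in D$.

(c) $r_a$ does not generate $c$.

For (c), note that $c$ is too short for $r_0$ and contains each nonzero letter only once.

The pattern $q$ is scattered and has length at most $(4d+1)n+3\le|v|$, so it generates $v_0$. For $j\ge1$, choose $i$ with $\sigma_i\in D_{ij}$. Let $r_{\sigma_i}$ generate cell number $2i-1$ of $v_j$, and let each of the other $n-1$ factors $r_{\sigma_{i'}}$ generate two consecutive cells. This uses the first $2n-1$ cells, and $zdz$ generates the remaining string $c0$. Thus $q$ covers $S$.

Suppose that $q$ generates $v$. Every $r_a$ ends with $d$, and $d$ occurs in $v$ only at the ends of cells. Hence each factor $r_{\sigma_i}$ generates a positive number of whole cells, and by (c) at least two. No occurrence of $d$ is left for $zdz$, a contradiction. This proves (ii).

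Now assume (ii). By Lemma 3.1, $q$ is scattered. In the scan of $v$ the pointer never passes the end. Look at the pointer just after the head $0^{2d}$ of cell number $2i-1$ has been read. Put $\sigma_i=a$ if it points at a constant $a$, and $\sigma_i=0$ if it points at a variable.

Suppose that for some $j$ we have $\sigma_i\notin D_{ij}$ for all $i$. The strings $v$ and $v_j$ differ only in the heads of their odd-numbered cells. We show that if the two scans enter the head of cell $2i-1$ with the same pointer, then they leave it with the same pointer. Recall that 0 is not a constant of $q$, so while zeros are read the pointer cannot pass a constant.

If $\sigma_i=0$, the scan of $v$ passes $2d$ variables in this head. Since $0\notin D_{ij}$, the head in $v_j$ also has length $2d$, and the same variables are passed.

If $\sigma_i=a\ne0$, the scan of $v$ passes at most $2d$ variables and then waits at $a$. The head in $v_j$ has length at least $2d$ and contains no $a$. Its scan therefore waits at the same place.

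It follows that $v_j$ is rejected, although $q$ covers $S$. Hence $\sigma$ is a solution. □

**Lemma 3.3.** $L(p)$ is a minimal language for $S$ in $\mathcal I_1(\mathcal C)$.

*Proof.* Let $q\in\mathcal C$ satisfy $S\subseteq L(q)\subseteq L(p)$. By Lemma 3.1, it suffices to show $v\in L(q)$.

First let $\mathcal C\ne\mathcal{RP}_{\rm e}$. The shortest strings of $L(p)$ have length $|v|=|v_1|=|v_2|$, so $|q^-|=|v|$. Each constant of $q^-$ therefore appears at its own position in both $v_1$ and $v_2$. These two strings differ from $v$ in one position each, and the two positions are distinct. So the constant appears at the same position in $v$, and $v\in L(q)$.

Next let $\mathcal C=\mathcal{RP}_{\rm e}$. The constant string $q^-$ lies in $L(p)$, so it has $s=(12\cdots d)^{2n}$ as a subsequence. It is also a common subsequence of the strings obtained from $v_1$ and $v_2$ by deleting zeros. These have length $|s|+1$ and are different, since one begins with $11$ and the other with $12$. Thus $q^-=s$, and the scan accepts $v$. □

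**Theorem 3.4.** Assume $(*)$. Given $p\in\mathcal C$ and a nonempty finite $S\subseteq L(p)$, deciding whether $S$ is a characteristic set of $L(p)$ within $\mathcal C$ is coNP-complete. Deciding whether a sample has two different minimal languages in $\mathcal I_1(\mathcal C)$ is NP-hard, even if one minimal language is supplied.

*Proof.* If $S$ is not characteristic, a canonical pattern of polynomial length witnesses this, and it can be checked with the automata of Section 2.1. Hardness follows from Lemma 3.2.

By finite thickness, every language of the class containing $S$ includes a minimal one. Hence a minimal language is the only one exactly when $S$ is characteristic for it. The second statement now follows from Lemmas 3.2 and 3.3. □

### 3.2 A matching algorithm.

Let $\mathcal C=\mathcal{RP}$, and let $p$ be any pattern covering a nonempty finite set $S$. A *separator* is a reduced sequence of pieces that fits $\bar w$ for every $w\in S$ but does not fit $P=\bar p$. By Section 2.2, a separator exists if and only if $S$ is not characteristic for $L(p)$.

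A direct search would keep one position in each string of $S$. We show that one bit per string is enough. The starting point resembles the local description of minimal absent subsequences by Kosche, Koß, Manea and Siemer[8, Theorem 3.1].

For $0\le i\le j\le|P|$, let $P(i,j]$ consist of the symbols of $P$ in positions $i+1,\dots,j$. For each $w\in S$, fix a substitution taking $P$ to $\bar w$, and let $w\langle i,j\rangle$ be the segment of $\bar w$ that is the image of $P(i,j]$. Whatever fits $P(i,j]$ also fits $w\langle i,j\rangle$.

Fix $w_0\in S$, and define a directed graph $G$ as follows.

* A vertex is a triple $(f,u,b)$, where $0\le f\le b\le|P|$ and $u$ is either $z$ or a nonempty substring of $\bar w_0$ that is not weak.
* There is an edge from $(f,u,b)$ to $(f',u',b')$ if $f'$ is the least number such that $u$ occurs in $P(f,f']$, and if $b<b'$ and $u'$ occurs in $P(b,b']$.
* A vertex $(f,u,b)$ is *initial* if $f=0$. It is *final* if $b=|P|$ and $u$ does not occur in $P(f,|P|]$.

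The vertex $(f,u,b)$ *serves* $w$ if $u$ occurs in $w\langle f,b\rangle$. An edge from $(f,u,b)$ to $(f',u',b')$ serves $w$ if $(u,u')$ fits $w\langle f,b'\rangle$.

**Lemma 3.5.** A separator exists if and only if $G$ has a path from an initial to a final vertex on which every $w\in S$ is served by some vertex or edge.

*Proof.* Suppose that $(f_{r-1},u_r,b_r)$, $1\le r\le t$, is such a path. The numbers $f_r$ record the leftmost placement of $U=(u_1,\dots,u_t)$ in $P$. This placement fails at $u_t$, so $U$ does not fit $P$.

For each $r$, the pieces before $u_r$ fit $P(0,f_{r-1}]$ and those after it fit $P(b_r,|P|]$. They also fit the images of these parts in $\bar w$. A vertex or edge serving $w$ places the one or two missing pieces between them. Thus $U$ is a separator.

Conversely, take a separator $U=(u_1,\dots,u_t)$ whose pieces have the least total length. Then $t\ge1$. Let $f_{r-1}$ be least such that $(u_1,\dots,u_{r-1})$ fits $P(0,f_{r-1}]$. Let $b_r$ be greatest such that $(u_{r+1},\dots,u_t)$ fits $P(b_r,|P|]$. By minimality, deleting $u_r$ gives a sequence that fits $P$. So these numbers exist and $f_{r-1}\le b_r$. The triples $(f_{r-1},u_r,b_r)$ form a path from an initial to a final vertex.

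Fix $w\in S$ and put $W_r=w\langle f_{r-1},b_r\rangle$. We claim that
$$|W_r|\ge|u_r|-1. \tag{1}$$
This is trivial if $|u_r|=1$. Otherwise remove the last symbol of $u_r$, and split the remainder if it is weak. The new sequence is reduced, has smaller total length, and still fits every marked string of $S$. It therefore fits $P$. The remainder of $u_r$ is then placed within $P(f_{r-1},b_r]$, so it also fits $W_r$. This proves (1).

Now fix a fit of $U$ in $\bar w$. Call $u_r$ *early* if its occurrence begins to the left of $W_r$, and *late* if it ends to the right of $W_r$. A piece that is both would have length at least $|W_r|+2$, contrary to (1). The piece $u_1$ is not early, and $u_t$ is not late.

Take the greatest $r$ such that $u_r$ is not early. If $r=t$, the last vertex serves $w$. Otherwise $u_{r+1}$ is early and hence not late, so the edge from the $r$-th vertex to the next one serves $w$. □

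For the lower bounds we use two standard hypotheses. The Exponential Time Hypothesis (ETH) implies that satisfiability of $m$ clauses with three literals each cannot be decided in time $2^{o(m)}$ ([7]). The Set Cover Conjecture implies that, for every $\delta>0$, Set Cover on $m$ elements cannot be decided in $(2-\delta)^m$ times polynomial time ([5]).

**Theorem 3.6.** Let $\sharp\Sigma\ge2$, and let $N$ denote the input length. Whether $m$ given strings of $L(p)$ form a characteristic set of $L(p)$ within $\mathcal{RP}$ is decidable in time $2^mN^{O(1)}$, even if $\Sigma$ is part of the input. Moreover:

(i) Under ETH, time $2^{o(m)}N^{O(1)}$ is impossible for each fixed $\Sigma$.

(ii) Under the Set Cover Conjecture, time $(2-\delta)^mN^{O(1)}$ is impossible for each $\delta>0$ if $\Sigma$ is part of the input.

*Proof.* The substitutions, the graph $G$ and the strings served by each vertex and edge are computable in polynomial time. By Lemma 3.5, it suffices to search the graph whose states consist of a vertex of $G$ and the subset of $S$ served so far.

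A clause system with $m$ clauses yields at most $m+3$ strings, counting the two added clauses. So (i) follows from Lemma 3.2 with $d=1$.

For (ii), let $A_1,\dots,A_d\subseteq\{1,\dots,m\}$ and a bound $n\le m$ be given. Put $D_{ij}=\{a\mid j\in A_a\}$ for all $i\le n$. This system has a solution exactly when at most $n$ of the sets cover $\{1,\dots,m\}$. Lemma 3.2 applies again. □

## 4 Efficient learning of intersections.

We recall the learning model, and then treat one pattern, unboundedly many patterns, and a fixed number of patterns.

### 4.1 Inductive inference from positive examples.

A machine receives an enumeration $w_0,w_1,\dots$ of a nonempty language $L$, and outputs a hypothesis $h_i$ after each $w_i$. It *infers* a class if, for every such enumeration of every nonempty member $L$, its hypotheses converge to one denoting $L$. It is *consistent* if the language of $h_i$ always contains $w_0,\dots,w_i$. It is *conservative* if it keeps its hypothesis whenever the new example belongs to the hypothesized language.

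As in [15], a class is *polynomial time inferable* if it is inferred by a consistent and conservative machine that computes each hypothesis in time polynomial in the total length of the examples received. Unless stated otherwise, hypotheses for $\mathcal I_k(\mathcal C)$ are $k$-tuples of patterns of $\mathcal C$, and those for $\mathcal I_*(\mathcal C)$ are finite lists. The *MINL problem* asks for a minimal language for a given nonempty finite sample.

**Theorem 4.1** (Angluin[1, 2], Arimura et al.[3]; see [15, Theorem 4.1]). An indexed class with finite thickness is polynomial time inferable if its membership problem and its MINL problem are solvable in polynomial time.

We also use a familiar property of conservative machines ([2]):

$(**)$ If a conservative machine infers $L$, then on examples from $L$ it never hypothesizes a proper superset of $L$.

Indeed, no further example from $L$ could make it abandon that hypothesis.

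### 4.2 One pattern.

We remove the assumption $\sharp\Sigma\ge3$ from Theorem 4.5 of [15]. The method is stepwise refinement, as in [3]. A *refinement* of a reduced pattern $q$ is a pattern $q'$ such that $U(q')$ arises from $U(q)$ by one of the following operations:

(R1) Insert $z$ between two consecutive pieces.

(R2) Replace a piece $z$ with a letter.

(R3) Concatenate two or more consecutive string pieces, provided that the result is not weak.

Refinements are reduced. We identify patterns that have the same sequence of pieces.

**Lemma 4.2.** If $q$ is reduced and $L(r)\subsetneq L(q)$, then $L(r)\subseteq L(q')$ for some refinement $q'$ of $q$.

*Proof.* We may take $r$ reduced. By Lemmas 2.1 and 2.2, $U(q)$ fits $\bar r$. Fix a fit. If it leaves a symbol of $\Sigma\cup Z$ unused, apply (R1) at that place. If a piece $z$ is placed on a letter, apply (R2) with that letter.

Otherwise $U(r)$ arises from $U(q)$ by concatenating groups of consecutive string pieces. Some group has at least two members, because $L(r)\ne L(q)$. Its concatenation is a piece of $U(r)$, so it is not weak. Apply (R3) to this group.

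In each case $U(q')$ fits $\bar r$. □

**Procedure** MINL
Input: a nonempty finite set $S\subseteq\Sigma^*$
**begin**
  $q:=y$;
  **while** some refinement $q'$ of $q$ covers $S$ **do** $q:=q'$;
  output $q$
**end**

**Theorem 4.3.** The class $\mathcal{RPL}$ is polynomial time inferable whenever $\sharp\Sigma\ge2$.

*Proof.* By Lemma 4.2, the output of the procedure generates a minimal language for $S$. Let $l$ be the length of a shortest string in $S$. The total length of the pieces starts at 2 and never exceeds $l+2$. So (R1) is applied at most $l$ times, and therefore so is (R2). Only (R1) increases the number of pieces, and (R3) decreases it, so (R3) is applied at most $l+1$ times. Each round tests polynomially many refinements. Theorem 4.1 completes the proof. □

### 4.3 Unboundedly many patterns.

The class $\mathcal I_*(\mathcal{RP})$ has finite thickness, so it is inferable ([2]). Every nonempty sample has a least language in this class, namely the intersection of all regular pattern languages containing it. For one example this language is a singleton. For two examples it can already be very hard to describe.

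**Lemma 4.4.** Let $\{0,1\}\subseteq\Sigma$ and $n\ge1$, and put
$$s_1=(01)^{3n+1}0,\qquad s_2=(001)^{2n+1}00 .$$
The least language $K\in\mathcal I_*(\mathcal{RP})$ containing $s_1$ and $s_2$ is not an intersection of fewer than $\binom{2n}{n}$ regular pattern languages.

*Proof.* Put $l=6n+5$. For each $n$-element set $A\subseteq\{1,\dots,2n\}$, define
$$w_A=0^l\,t_1\,0^l\,t_2\cdots0^l\,t_{2n}\,0^l,\qquad q_A=z\,1\,\gamma_1\,1\,\gamma_2\cdots1\,\gamma_{2n}\,1\,z .$$
Here $t_i=101$ and $\gamma_i=zz$ if $i\in A$, while $t_i=1$ and $\gamma_i=z$ otherwise. We show that no $w_A$ belongs to $K$, and that a pattern covering $\{s_1,s_2\}$ excludes at most one $w_A$.

The pattern $q_A$ generates $s_2$, by replacing each maximal string of variables with $00$. It generates $s_1$, by replacing each $zz$ with $010$ and each remaining $z$ with $0$.

Suppose that $q_A$ generates $w_A$. Its $i$-th and $(i+1)$-th constants cannot both lie in $t_i$: this would require $i\in A$, and then $\gamma_i$ would generate the single letter 0. By induction, the $i$-th constant lies in some $t_j$ with $j\ge i$. This is impossible for $i=2n+1$. Hence $w_A\notin K$.

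Now let $q$ be any pattern covering $\{s_1,s_2\}$, and write $q=\alpha_01\alpha_1\cdots1\alpha_g$ with no 1 in any $\alpha_i$. Then $g\le2n+1$, the number of ones in $s_2$. Maximal runs of zeros have length one in $s_1$ and length two in $s_2$, and both strings have a zero on each side of every 1. Hence every $\alpha_i$ contains a variable. Its only possible constant is 0, and it does not contain $00$.

It follows that *each $\alpha_i$ generates every string that begins with $0$ and ends with $0^l$*. To see this, write $\alpha_i=\beta x\gamma$, where $x$ is its first variable, so that $\beta\in\{\varepsilon,0\}$. Let $\gamma$ generate $0^{|\gamma^-|}$ and let $x$ generate the remaining middle part. That part is nonempty because $|\beta|+|\gamma^-|\le|s_1|<l$.

If $g\le2n$, place the ones of $q$ on the first letters of $t_1,\dots,t_g$. The observation just made shows that $q$ generates every $w_A$.

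If $g=2n+1$, let $B$ be the set of $i\in\{1,\dots,2n\}$ with $|\alpha_i^-|\ge2$. When $q$ generates $s_1$, the image of each such $\alpha_i$ contains a 1. Since $s_1$ has $3n+1$ ones, $\sharp B\le n$.

Suppose that $i\in A\setminus B$. Then $\alpha_i$ generates 0. Place the $i$-th and $(i+1)$-th ones of $q$ in $t_i=101$, and place the other ones on the first letters of the other $t_j$. This shows $w_A\in L(q)$. Consequently $w_A\notin L(q)$ implies $A\subseteq B$, and hence $A=B$. □

Only $2^{O(n)}$ canonical patterns generate $s_1$, so the exponent in Lemma 4.4 has the right order.

**Theorem 4.5.** Let $\sharp\Sigma\ge2$. Every consistent and conservative machine that infers $\mathcal I_*(\mathcal{RP})$ by lists of patterns outputs at least $\binom{2n}{n}$ patterns after the two examples $s_1$ and $s_2$. Thus, with such hypotheses, this class is not polynomial time inferable.

*Proof.* By consistency the hypothesized language includes $K$, and by $(**)$ it equals $K$. Apply Lemma 4.4. □

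### 4.4 A fixed number of patterns.

For fixed $k$ the hypotheses are short. We show that it is nevertheless hard to decide when to change them.

**Lemma 4.6.** Assume $(*)$. Let $M$ be a consistent and conservative machine that infers $\mathcal I_2(\mathcal C)$ and whose hypotheses denote members of $\mathcal I_*(\mathcal C)$, in an arbitrary encoding. Feed $M$ the strings $v_0,v_1,\dots,v_m,v$ of Section 3.1. Then $M$ changes its hypothesis on the last string if and only if the clause system has a solution.

*Proof.* All these strings belong to $L(p)\in\mathcal I_2(\mathcal C)$, so they form a legitimate input. Let $H=L(q_1)\cap\dots\cap L(q_t)$ be the language hypothesized after $v_m$. By consistency, every $q_i$ covers $S$.

If there is no solution, every $q_i$ generates $v$ by Lemma 3.2. Thus $v\in H$, and $M$ keeps its hypothesis.

If there is a solution, take $q$ as in Lemma 3.2(ii) and put $L=L(p)\cap L(q)$. Then $L\in\mathcal I_2(\mathcal C)$ and $S\subseteq L\subsetneq L(p)$. If $v$ belonged to $H$, Lemma 3.1 would give $L(p)\subseteq H$, contrary to $(**)$ for $L$. Hence $v\notin H$, and consistency forces a change. □

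**Theorem 4.7.** Assume $(*)$, and fix $k\ge2$. The class $\mathcal I_k(\mathcal C)$ is polynomial time inferable if and only if P = NP. The "only if" part holds even when hypotheses may denote arbitrary members of $\mathcal I_*(\mathcal C)$ in any encoding.

*Proof.* Since $\mathcal I_2(\mathcal C)\subseteq\mathcal I_k(\mathcal C)$, Lemma 4.6 turns a polynomial time learner into a polynomial time algorithm for satisfiability. This algorithm only compares two outputs of the learner, so their encoding does not matter.

Conversely, assume P = NP. Every member of $\mathcal I_k(\mathcal C)$ containing a nonempty sample is given by a tuple of canonical patterns of polynomial size. Inclusion between such intersections is decidable in polynomial time by Section 2.1. So the property of denoting a minimal language for the sample is in coNP, and hence in P. A tuple with this property exists by finite thickness. Finding one is an NP search problem, and is therefore solvable in polynomial time. Apply Theorem 4.1. □

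Under ETH, Lemma 4.6 also excludes update time $2^{o(m)}N^{O(1)}$ on $m$ examples of total length $N$ for the machines considered there. We do not know whether update time $2^{O(m)}N^{O(1)}$ can be attained for $\mathcal I_2(\mathcal{RP})$, since Theorem 3.6 concerns only the test for characteristic sets.

Finally, if $\Sigma=\{a\}$, the regular pattern languages are the sets $\{a^i\}$ and $a^ia^*$. Their nonempty intersections have the same form, and the MINL problem is trivial. Together with Theorems 4.3 and 4.7, this gives the complete classification.

**Theorem 4.8.** Suppose that P ≠ NP. For a nonempty finite alphabet $\Sigma$ and a fixed $k\ge1$, the class $\mathcal I_k(\mathcal{RP})$ is polynomial time inferable from positive examples if and only if $k=1$ or $\sharp\Sigma=1$.
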